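# Is the Posterior Probability of a Bubble a p-Value? Unit Root Inference under Persistent Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bubble detection requires inference on an autoregressive root near one. There the t-ratio is not normal and, as Sims and Uhlig showed, Bayesian and frequentist inference disagree even in large samples. We prove that persistent stochastic volatility removes this disagreement, and we determine how much persistence is needed. Consider a Gaussian autoregression whose latent log-volatility is a Gaussian AR(1) or random walk of known law. Flat-prior credible bounds have asymptotically correct coverage, uniformly over stationary, unit and explosive roots, if and only if the variance of log-volatility diverges. The posterior probability of no bubble is then an asymptotically exact p-value. The result rests on a criterion that applies to every volatility path: the weighted t-ratio is asymptotically standard normal if and only if the squared half-life of prices is negligible relative to the Fisher information. The criterion also yields confidence intervals with asymptotically exact coverage that need no volatility model.

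## 1 Introduction

The rise of AI-related equities has revived an old statistical question: does a price series have an autoregressive root above one? The recursive tests of Phillips, Wu and Yu (2011) made this the standard diagnostic of exuberance. Sarkar and Wells (2026) apply it to technology and semiconductor stocks and stress that the volatility of these assets is highly persistent. Their leading specification is the double local-to-unity model of Sarkar and Wells (2025), in which the autoregressive coefficient of log-volatility tends to one.

Those two papers conclude that least squares keeps its homoskedastic limits: Gaussian below unity, Dickey–Fuller at unity, and Cauchy above it. Their confidence intervals therefore come in two forms, one for each side of unity. Neither is derived for roots within $O(1/n)$ of one, although most of the intervals reported for the AI firms contain one.

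The break at unity is a classical obstacle. With known constant volatility and a flat prior, the posterior of the root is normal and centered at the least squares estimate, yet the t-ratio is not normal at a unit root. Credible intervals then fail to be confidence intervals. Sims and Uhlig (1991) displayed this conflict and Phillips (1991) contested the prior; Larsson (2023) gives a recent account. Existing remedies change the procedure. They invert nonstandard tests (Mikusheva, 2007; Andrews, Li and Zheng, 2026), construct instruments (Magdalinos and Petrova, 2022), or design a prior to induce coverage (Müller and Norets, 2016).

The obstacle survives in the usual theories of changing volatility. Likelihood-based statistics have nonstandard limits under stationary GARCH (Ling and Li, 1998) and under volatility that converges to a function of rescaled time (Boswijk and Zu, 2018). In these theories log-volatility stays bounded in probability. It does not stay bounded in the double local-to-unity model, nor in the random-walk specification common in applied Bayesian work (Cogley and Sargent, 2005; Primiceri, 2005). We show that this distinction decides the matter.

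The closest precedents concern different models. With i.i.d. infinite-variance shocks, estimators that discount large shocks can admit Gaussian inference at a unit root (Knight, 1989; Cavaliere and Georgiev, 2013). Random-coefficient autoregressions can also be free of the unit root problem (Berkes, Horváth and Ling, 2009). We know of no earlier criterion for arbitrary volatility paths, and of no coverage theorem at the unit root for a posterior with latent volatility.

### 1.1 Our Contributions

First, we settle the Sims–Uhlig question for the standard stochastic volatility model. Theorem 4.2, our main result, shows that the flat-prior posterior has correct coverage uniformly in the root if and only if $\operatorname{Var}(\log\sigma_n)\to\infty$. This covers the double local-to-unity model at every rate of persistence, and also random-walk log-volatility. The volatility is unobserved and is not assumed to be consistently estimable. The proof does not use a normal approximation to the posterior.

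Second, we identify the source of the unit root problem. Theorem 3.1 gives one necessary and sufficient condition for the weighted t-ratio to be asymptotically normal, with no restriction on the shape of the volatility path.

Finally, Theorem 4.4 gives a closed-form interval whose coverage is asymptotically exact across all three regimes and which does not use the law of volatility.

Section 2 sets out the model. Section 3 develops the criterion, Section 4 treats inference with latent volatility, and Section 5 concludes. All proofs are in the Appendix.

### 1.2 Mathematical Notations

Roots range over $\Theta=[\underline\delta,\bar\delta]$, where $0<\underline\delta<1<\bar\delta$. The set $\Theta_0$ is a compact subset of the interior of $\Theta$ containing a neighborhood of one. All objects may depend on the sample size $n$, which we take to be large and usually suppress. Constants $c,C>0$ do not depend on $n$, the root or the volatility path. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\Phi$ for the standard normal distribution function. A positive function $F$ on $\mathbb R^n$ is *$a$-log-Lipschitz* if $|\log F(h)-\log F(h')|\le a\max_t|h_t-h_t'|$.

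## 2 Price Dynamics under Persistent Volatility

We observe
$$X_t=\delta X_{t-1}+u_t,\qquad u_t=\sigma_t\varepsilon_t,\qquad t=1,\dots,n,\qquad X_0=0. \tag{2.1}$$
The $\varepsilon_t$ are i.i.d. $\mathcal N(0,1)$ and independent of the volatility path $\sigma$, whose law is $\Pi$. Put $h_t=\log\sigma_t$ and $\Delta h_t=h_t-h_{t-1}$. The leading example is
$$h_t=\phi_nh_{t-1}+\omega_n\eta_t,\qquad h_0=0,\qquad 0\le\phi_n\le1,\qquad 0\le\omega_n\le\bar\omega, \tag{2.2}$$
with $\eta_t$ i.i.d. $\mathcal N(0,1)$. In this model, write
$$\nu_k^2=\operatorname{Var}(h_k)=\omega_n^2\sum_{j=0}^{k-1}\phi_n^{2j}.$$
When $\omega_n$ is a positive constant, $\nu_n\to\infty$ exactly when $\phi_n\to1$.

### 2.1 The Posterior and Its Coverage

Let $\mathbb P_{b,\sigma}$ and $p_{b,\sigma}$ be the law and density of $X$ given the root $b$ and the path $\sigma$. Let $\mathbb P_b$ be the joint law of $(\sigma,X)$, and put $p_b=\int p_{b,\sigma}\,\Pi(d\sigma)$. Under a flat prior on $\Theta$, the posterior density is
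$$\pi(b\mid X)=\frac{p_b(X)}{\bar p(X)},\qquad \bar p=\int_\Theta p_b\,db.$$
At the true root $\delta$, define
$$U=\pi([\underline\delta,\delta]\mid X),\qquad \mathcal D_n(\delta)=\sup_{0\le x\le1}|\mathbb P_\delta(U\le x)-x|.$$
Thus $\mathcal D_n(\delta)$ is the largest coverage error of a one-sided credible bound. The coverage error of any equal-tailed interval is at most $2\mathcal D_n(\delta)$.

### 2.2 Information and the Half-Life of Prices

Given $\sigma$, put $Y_t=X_{t-1}/\sigma_t$ and
$$S=\sum_tY_t\varepsilon_t,\qquad V=\sum_tY_t^2,\qquad T=S/\sqrt V.$$
The log-likelihood ratio of $\delta+\theta$ to $\delta$ is $\theta S-\theta^2V/2$, and $T$ is the t-ratio of generalized least squares. With $v_t=\operatorname{Var}(X_t\mid\sigma)$, the Fisher information is
$$I=I(\delta,\sigma)=\sum_tI_t,\qquad I_t=\frac{v_{t-1}}{\sigma_t^2}=\sum_{s<t}\delta^{2(t-1-s)}\frac{\sigma_s^2}{\sigma_t^2}.$$

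The *half-life* $N=N(\delta,\sigma)$ is the least integer $k\ge1$ such that
$$\operatorname{Corr}(X_s,X_{s+k}\mid\sigma)^2\le\tfrac12\qquad\text{for all }1\le s\le n-k.$$
In particular $N\le n$. Our results are governed by the ratio
$$\kappa=N/\sqrt I.$$
Moving the root by one standard error, $I^{-1/2}$, changes each price by at most a multiple of $\kappa$ times its standard deviation. When $\kappa$ is small, the regressor behaves as if it were exogenous.

## 3 The Unit Root Problem under Stochastic Volatility

We begin with a known volatility path.

**Theorem 3.1.** *Let $\delta_n\in\Theta$, and let the volatility paths be deterministic and arbitrary, with $I\to\infty$. The following are equivalent.*

1. *$\kappa\to0$.*
2. *Every weak limit point of $(T,V/I)$ has the form $(Z,V_\infty)$, where $V_\infty>0$ and $Z\sim\mathcal N(0,1)$ is independent of $V_\infty$.*
3. *$T\Rightarrow\mathcal N(0,1)$.*
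4. *$\mathbb ET\to0$.*

*Moreover, $\mathbb ET\le0$ for every path, and $\mathbb ET\le-c\kappa^{15/2}$ whenever $N\ge3$.*

**Remark 1.** With constant volatility, $\kappa\to0$ if and only if $n|\delta_n-1|\to\infty$. This recovers the stationary and mildly explosive cases of Phillips and Magdalinos (2007), and the failure of normality between them. Now let $\delta=1$, and let $\sigma_t$ equal $\varsigma_n$ in the first half of the sample and one in the second. The t-ratio is asymptotically normal if and only if $\varsigma_n\to\infty$. What matters is that turbulent periods set the price level and later quiet periods measure the root.

Persistent volatility produces such periods whatever the root.

**Theorem 3.2.** *In model (2.2), suppose $\nu_n\to\infty$. Then $\kappa(\delta_n,\sigma)\xrightarrow{p}0$ for every sequence $\delta_n\in\Theta$. Also $n^2/I(1,\sigma)\xrightarrow{p}0$.*

## 4 Estimation and Inference of a Bubble

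From now on only $X$ is observed. We require that one-step changes in volatility remain moderate, even at dates selected by looking at the whole path.

**Assumption 1.** *For every $a>0$ there is $C_a$ such that, for all $n$, all $2\le t\le n$ and all bounded $a$-log-Lipschitz $F$,*
$$\mathbb E\big[F(h)e^{a|\Delta h_t|}\big]\le C_a\,\mathbb EF(h).$$

The assumption holds for any law with uniformly bounded increments $\Delta h_t$. Appendix A.4 shows that it also holds for centered Gaussian processes with $\operatorname{Cov}(h_s,\Delta h_t)$ uniformly bounded, and hence for (2.2). It imposes neither stationarity nor a bound on the range of volatility.

**Theorem 4.1.** *Let Assumption 1 hold, and let $b^*$ be a draw from the posterior.*

1. *For all $\delta\in\Theta$ and $x\ge1$, we have $\mathbb P_\delta\big(|b^*-\delta|\sqrt{1+I}>x\big)\le Cx^{-1/22}$.*
2. *If $\delta_n\in\Theta_0$ and $\kappa(\delta_n,\sigma)\xrightarrow{p}0$, then $\mathcal D_n(\delta_n)\to0$.*

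Flat-prior bounds are exact in translation models (Pitman, 1939; Stein, 1965). Autoregressive filters do not form a group. However, when $\kappa$ is small they are locally close in total variation to a one-parameter group, and that group does not depend on $\sigma$. The approximation therefore survives integration over the volatility. This is the idea behind part 2.

**Theorem 4.2.** *In the model (2.1)–(2.2),*
$$\sup_{\delta\in\Theta_0}\mathcal D_n(\delta)\to0\qquad\text{if and only if}\qquad \operatorname{Var}(\log\sigma_n)\to\infty.$$
*If the variance stays bounded, there are roots $\delta_n\in[1,1+C/n]$ with $\mathbb E_{\delta_n}U\ge\frac12+c$ for all large $n$.*

So when coverage fails, there are roots at or just above one where the posterior places too much mass below the truth.

**Corollary 4.3.** *In (2.1)–(2.2), suppose $\nu_n\to\infty$. Fix $\beta\in(0,1)$ and declare a bubble when $\pi(b\le1\mid X)<\beta$. This test has asymptotic size $\beta$ over $\Theta_0\cap(0,1]$. Against $\delta_n>1$, its power tends to one if $(\delta_n-1)\sqrt{I(1,\sigma)}\xrightarrow{p}\infty$, and in particular if $\delta_n=1+c/n$ for any $c>0$. If that product tends to zero in probability, no test has asymptotic power above its size, even one that observes $\sigma$.*

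**Remark 2.** The flat prior is inessential. Assumption 1 and Jensen's inequality give $n/I=O_p(1)$, so the posterior concentrates at the true root. Any fixed continuous positive prior density thus changes $U$ by $o_p(1)$, and both directions of Theorem 4.2 hold for it.

**Remark 3.** There is no conflict with Sarkar and Wells (2025, 2026). Their limits describe unweighted least squares, which is dominated by turbulent periods. The likelihood draws its information from quiet periods. In the double local-to-unity model, the Dickey–Fuller limit is a feature of the estimator rather than of the inference problem.

### 4.1 Intervals without a Volatility Model

The posterior uses the law $\Pi$. We now give an interval that does not. It combines local variance weighting (Xu and Phillips, 2008) with inference from group estimates (Ibragimov and Müller, 2010; Kuchibhotla, Balakrishnan and Wasserman, 2024).

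For $j\ge3$, let $c_j$ be the point of $\Theta$ nearest to $X_{j-1}/X_{j-2}$, and put $e_j=X_j-c_jX_{j-1}$. Fix an integer $K\ge5$. For $t\ge K+3$ and a set $\mathcal T$ of such dates, define
$$s_t=\max_{t-K\le j<t}|e_j|,\qquad 
\widehat\delta(\mathcal T)=\frac{1+\sum_{t\in\mathcal T}X_{t-1}X_t/s_t^2}{1+\sum_{t\in\mathcal T}X_{t-1}^2/s_t^2}. \tag{4.1}$$
Fix $G\ge2$. For $g=1,\dots,G$, let $\mathcal T_g$ consist of the dates $i(K+2)\le n$ with $i\ge2$ and $i\equiv g \pmod G$. Write $\widehat\delta_g=\widehat\delta(\mathcal T_g)$.

**Theorem 4.4.** *Let Assumption 1 hold, let $\delta_n\in\Theta$, and suppose $\kappa(\delta_n,\sigma)\xrightarrow{p}0$. For $1\le k\le G/2$, the interval between the $k$th smallest and $k$th largest of the $\widehat\delta_g$ has length $O_p(I^{-1/2})$. Its coverage tends to*
$$1-2^{1-G}\sum_{i=0}^{k-1}\binom Gi.$$

For example, $G=17$ and $k=5$ give 95.1%. By Theorem 3.2, the convergence is uniform over $\Theta$ in model (2.2) whenever $\nu_n\to\infty$. No knowledge of $\phi_n$ or $\omega_n$ is needed.

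## 5 Conclusion

For an autoregression with Gaussian log-volatility, the conflict between Bayesian and frequentist inference at the unit root disappears exactly when the variance of log-volatility diverges. The posterior then supplies one interval for stationary, unit and explosive roots, together with a valid bubble test.

The results have limits. They concern a first-order model with Gaussian shocks, no intercept and no leverage, and they address inference on the root rather than date-stamping. Coverage is averaged over the volatility path. The posterior must use the true volatility law: a hierarchical law is allowed if it satisfies the hypotheses of Theorem 4.1, but coverage is then also averaged over its hyperparameters. We give no finite-sample evidence, and convergence may be slow when $\nu_n$ grows slowly. Extensions to fixed unknown hyperparameters and to vector autoregressions remain open.

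## A Appendix

### A.1 Preliminary Lemmas

In A.1 and A.2 the path $\sigma$ is fixed. Let $L$ be the $n\times n$ lag matrix and $D=\operatorname{diag}(\sigma_t)$. Writing $1$ for the identity matrix, put
$$B=L(1-\delta L)^{-1},\qquad A=D^{-1}BD.$$
Then $Y=A\varepsilon$ and $I=\|A\|^2$. Let $g_t=h_t-t\log\delta$ and $\Sigma_t=\sum_{r\le t}e^{2g_r}$. The matrix $A$ is strictly lower triangular, and for $r<t$,
$$A_{tr}=\delta^{-1}e^{g_r-g_t},\qquad (A^2)_{tr}=\delta^{-1}(t-r-1)A_{tr},\qquad \operatorname{Corr}(X_r,X_t)^2=\Sigma_r/\Sigma_t. \tag{A.1}$$
We write $\bar V=1+V$ and $\bar I=1+I$.

**Lemma A.1.**

*(a) We have $\sum_{s\le t}\delta^{t-s}\sqrt{v_s}\le4N\sqrt{v_t}$ and $\|A^2\|\le C\kappa I$.*

*(b) If $N\ge2$, some set $J$ of $N-1$ consecutive dates satisfies $\sum_{r,t\in J}e^{2(g_r-g_t)}\le\delta^2I$, and $\kappa\le C$. If $N\ge3$, then $\operatorname{tr}(A^2A^\top)\ge cN^3$.*

*Proof.* (a) By (A.1) and the definition of $N$,
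$$\delta^{t-s}\sqrt{v_s/v_t}=\operatorname{Corr}(X_s,X_t)\le2^{-\lfloor(t-s)/N\rfloor/2}.$$
Summing over $s$ gives the first claim. Next, $(A^2\varepsilon)_t=\sigma_t^{-1}\sum_{r<t}\delta^{t-1-r}X_{r-1}$ has $L^2$ norm at most $4N\sqrt{I_t}/\delta$. Square and sum over $t$.

(b) By minimality of $N$, some $s$ satisfies $\Sigma_{s+N-1}<2\Sigma_s$. Take $J=\{s+1,\dots,s+N-1\}$, so that $\sum_{r\in J}e^{2g_r}<\Sigma_s$. For any $J'\subset J$, Cauchy–Schwarz gives
$$\delta^2\sum_{t\in J'}\sum_{r\le s}A_{tr}^2=\Sigma_s\sum_{t\in J'}e^{-2g_t}\ge\sum_{r\in J}e^{2g_r}\sum_{t\in J'}e^{-2g_t}\ge|J'|^2.$$
The choice $J'=J$ proves the first two claims. For the last, note that $\operatorname{tr}(A^2A^\top)=\delta^{-1}\sum_{r<t}(t-r-1)A_{tr}^2$, and take for $J'$ the last $\lfloor|J|/2\rfloor$ dates of $J$. ∎

**Lemma A.2.**

*(a) If $Q\not\equiv0$ is a sum of squares of centered jointly Gaussian variables, then $\mathbb P(Q\le x\,\mathbb EQ)\le2\sqrt x$. The same bound holds for $1+Q$.*

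*(b) Let $a_t$ be predictable, let $\widetilde V$ be $V$ or $\bar V$, and let $x\ge1$ and $z>0$. Then*
$$\mathbb P\Big(\Big|\sum_t a_t\varepsilon_t\Big|>xz\sqrt{\widetilde V},\ \ \sum_t a_t^2\le z^2\widetilde V\Big)\le Ce^{-x^2/6}.$$

*Proof.* (a) Diagonalization gives $\mathbb Ee^{-\lambda Q}\le(1+2\lambda\mathbb EQ)^{-1/2}$. Apply Markov's inequality with $\lambda=1/(2x\mathbb EQ)$. For $x\le1$, the inequality $1+Q\le x(1+\mathbb EQ)$ implies $Q\le x\mathbb EQ$.

(b) By (a) and Markov's inequality, $|\log(\widetilde V/\mathbb E\widetilde V)|\le x^2$ except with probability $Ce^{-x^2/2}$. Split this range into $O(x^2)$ slices $e^{j-1}<\widetilde V/\mathbb E\widetilde V\le e^j$. The exponential martingale gives
$$\mathbb P\Big(\Big|\sum a_t\varepsilon_t\Big|\ge w,\ \sum a_t^2\le y\Big)\le2e^{-w^2/(2y)}.$$
Hence each slice contributes at most $2e^{-x^2/(2e)}$, and $2e<6$. ∎

**Lemma A.3.** *Let $f_t$ be functions of the past prices with $|f_t|\le a$. Let $X_0'=0$ and*
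$$X_t'=\big(\delta+f_t(X')/\sqrt I\big)X_{t-1}'+u_t.$$
*The law of $X'$ has density*
$$\exp\Big(I^{-1/2}\sum_tf_tY_t\varepsilon_t-\tfrac12I^{-1}\sum_tf_t^2Y_t^2\Big)$$
*with respect to that of $X$. If $8a\kappa\le\underline\delta$, then $\|X_t'-X_t\|_2\le Ca\kappa\sqrt{v_t}$ for all $t$. Consequently, with $Y_t'=X_{t-1}'/\sigma_t$, we have $\mathbb E\sum_t|Y_t'^2-Y_t^2|\le Ca\kappa I$.*

*Proof.* The density is a product of Gaussian likelihood ratios. Put $d=\max_t\|X_t'-X_t\|_2/\sqrt{v_t}$, which is finite. We have
$$X_t'-X_t=I^{-1/2}\sum_{s<t}\delta^{t-1-s}f_{s+1}(X')X_s'.$$
Lemma A.1(a) gives $d\le4a\kappa(1+d)/\delta$, so $d\le8a\kappa/\underline\delta\le1$. The last claim follows from Cauchy–Schwarz. ∎

The next lemma is a standard characterization of mixed normality; compare Jeganathan (1995).

**Lemma A.4.** *Let $(M,Q)$ be a tight sequence in $\mathbb R^G\times[0,\infty)^G$, and put $\mathcal L_a=\exp\sum_g(a_gM_g-a_g^2Q_g/2)$. Suppose that for every $a\in\mathbb R^G$ and every continuous compactly supported $\chi$,*
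$$\mathbb E\mathcal L_a\le1,\qquad \mathbb E[\chi(Q)\mathcal L_a]-\mathbb E\chi(Q)\to0.$$
*Then under every weak limit point, $M\mid Q\sim\mathcal N(0,\operatorname{diag}Q)$.*

*Proof.* Since $\chi(Q)^2\mathcal L_a^2\le C\mathcal L_{2a}$, the variables $\chi(Q)\mathcal L_a$ are uniformly integrable. Thus $\mathbb E[\mathcal L_a\mid Q]=1$ in the limit. This identifies the conditional Laplace transform. ∎

We will also use the *tilted law* $\mathbb P^\lambda$, for $\lambda\ge0$, whose density is proportional to $e^{-\lambda V}$. Under it, $\varepsilon$ is centered Gaussian with covariance $(1+2\lambda A^\top A)^{-1}$. The vector $X$ is centered Gaussian with a tridiagonal precision matrix. Its off-diagonal entries are nonpositive, and its $j$th diagonal entry, for $j<n$, is
$$\sigma_j^{-2}+(\delta^2+2\lambda)\sigma_{j+1}^{-2}. \tag{A.2}$$

### A.2 Proof of Theorem 3.1

Suppose $\kappa\to0$. Apply Lemma A.3 with constant $f_t$. It shows that $(V'-V)/I\to0$ in $L^1$, where $V'=\sum Y_t'^2$. Lemma A.4 therefore applies to $(S/\sqrt I,V/I)$. By Lemma A.2(a), every limit of $V/I$ is positive. This proves statement 2, which implies statement 3. Lemma A.2(b) makes $T$ uniformly integrable, so 3 implies 4.

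It remains to prove the bounds on $\mathbb ET$. These show that 4 implies 1, because $\kappa\ge\epsilon$ and $I\to\infty$ force $N\to\infty$.

Since $\operatorname{tr}A=0$, Gaussian integration by parts gives
$$\mathbb E[Se^{-\lambda V}]=-2\lambda\,\mathbb E[Y^\top AY\,e^{-\lambda V}].$$
For an absolute constant $c_0>0$ we have $V^{-1/2}=c_0\int_0^\infty\lambda^{-1/2}e^{-\lambda V}d\lambda$. As $\mathbb E|T|<\infty$, Fubini's theorem yields
$$-\mathbb ET=2c_0\int_0^\infty\lambda^{1/2}\,\mathbb E[e^{-\lambda V}]\operatorname{tr}(A\Omega_\lambda)\,d\lambda.$$
Here $\Omega=AA^\top$, and $\Omega_\lambda=\Omega(1+2\lambda\Omega)^{-1}$ is the covariance of $Y$ under $\mathbb P^\lambda$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. So $\Omega_\lambda$ is entrywise nonnegative, as is $A$, and $\mathbb ET\le0$.

Now let $N\ge3$. Since $\|\Omega-\Omega_\lambda\|\le2\lambda I^2$, Lemma A.1(b) gives
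$$\operatorname{tr}(A\Omega_\lambda)\ge cN^3-2\lambda I^{5/2}\ge cN^3/2\qquad\text{for }\lambda\le\lambda_0=\frac{c\kappa^3}{4I}.$$
On this range $\mathbb Ee^{-\lambda V}\ge e^{-\lambda I}$ is bounded below, because $\kappa\le C$. Hence $-\mathbb ET$ is at least a constant times $N^3\lambda_0^{3/2}$, which is a constant times $\kappa^{15/2}$. ∎

### A.3 Proof of Theorem 3.2

For $d\ge1$, write
$$h_s-h_{s+d}=\nu_d(\xi_{s,d}+Z_{s,d}),\qquad \xi_{s,d}=(1-\phi^d)h_s/\nu_d, \tag{A.3}$$
where $Z_{s,d}$ is standard normal and independent of $h_1,\dots,h_s$. We have $\operatorname{Var}\xi_{s,d}\le1$. This is trivial for $\phi=1$, and for $\phi<1$,
$$(1-\phi^d)^2\nu_s^2\le(1-\phi^{2d})\frac{\omega^2}{1-\phi^2}=\nu_d^2.$$

**Step 1: a lower bound on information.** We claim that if $1\le k=o(n)$ and $\delta^k\ge c$, then
$$nk\,e^{2\nu_k}/I=O_p(1). \tag{A.4}$$
Consider the pairs $(s,d)$ with $1\le s\le n/2$ and $k\le d<2k$, and the events $\{h_s-h_{s+d}\ge\nu_k\}$. Given $h_1,\dots,h_s$, such an event has probability at least $\Phi(-1-|\xi_{s,d}|)$. By convexity, these conditional probabilities average to at least $\Phi(-1-\bar\xi)$, where $\bar\xi=O_p(1)$ is the average of the $|\xi_{s,d}|$.

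For fixed $d$, the differences between the indicators and their conditional probabilities are uncorrelated at lags $d$ and above. Their overall average therefore has $L^2$ norm $O(\sqrt{k/n})$. So the fraction of events that occur is bounded away from zero in probability. Each contributes at least $ce^{2\nu_k}$ to $I$, which proves (A.4).

By passing to subsequences, it suffices to treat the next two cases.

**Step 2: $n(1-\delta_n)$ is bounded above.** Take $k=\lceil n/\nu_n\rceil$. Since $\nu_k^2$ is concave in $k$, we have $\nu_k^2\ge(k/n)\nu_n^2\ge\nu_n$. By (A.4),
$$n^2/I=O_p\big(\nu_ne^{-2\sqrt{\nu_n}}\big)=o_p(1).$$
As $N\le n$, this gives $\kappa\xrightarrow{p}0$. Taking $\delta_n=1$ proves the last claim of the theorem.

**Step 3: $n(1-\delta_n)\to\infty$.** Take $k=\lceil1/|\log\delta|\rceil=o(n)$. By (A.4), it suffices to show for each $\epsilon>0$ that the event $\{\kappa>\epsilon,\ I\ge\epsilon nk\}$ has vanishing probability. Constants below may depend on $\epsilon$.

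On this event, the set $J$ of Lemma A.1(b) has size $m\ge c\sqrt{nk}$, and $\sum_{r,t\in J}e^{2(g_r-g_t)}\le Cm^2$. At most $Ce^{-2x}m^2$ pairs in $J$ therefore have $|g_r-g_t|>x$. Choose a power of two $M$ with $M\le m<2M$. Call a triple $t_1<t_2<t_3$ *flat* if both gaps lie in $[M/6,2M]$ and
$$|g_{t_2}-g_{t_1}|\le x,\qquad |g_{t_3}-g_{t_2}|\le x.$$
Draw the three dates from the first, third and last fifths of $J$. For a sufficiently large constant $x$, this produces at least $cM^3$ flat triples.

We next bound the probability that a given triple with such gaps is flat. The two increments of $h$ are centered Gaussian. By (A.3), at least half the variance of the second is independent of the first, so their squared correlation is at most $1/2$. If their standard deviations are $\varsigma_1$ and $\varsigma_2$, their joint density at $(y_1,y_2)$ is at most
$$\frac{C}{\varsigma_1\varsigma_2}\exp\Big(-\frac{y_1^2}{4\varsigma_1^2}-\frac{y_2^2}{4\varsigma_2^2}\Big)\le\frac{C}{|y_1y_2|}.$$
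Flatness requires each increment to lie within $x$ of a given number below $-M/(6k)$, and $M/k\to\infty$. The probability is thus at most $Ck^2/M^2$.

There are at most $4nM^2$ candidate triples. By Markov's inequality, at least $cM^3$ of them are flat with probability at most $Cnk^2/M^3$. Summing over powers of two $M\ge c\sqrt{nk}$ gives $C\sqrt{k/n}\to0$. ∎

### A.4 Assumption 1 and the Volatility Proxy

Let $h$ be centered Gaussian, and suppose $\gamma_s=\operatorname{Cov}(h_s,\Delta h_t)$ satisfies $|\gamma_s|\le C$ for all $s$ and $t$. Then $\operatorname{Var}\Delta h_t\le2C$. The Gaussian shift formula gives
$$\mathbb E[F(h)e^{\pm a\Delta h_t}]=\mathbb E[e^{\pm a\Delta h_t}]\,\mathbb EF(h\pm a\gamma)\le e^{2a^2C}\,\mathbb EF(h),$$
so Assumption 1 holds. In (2.2), the coefficients of the $\eta_j$ in $h_s$ are at most $\omega$, and those in $\Delta h_t$ have absolute sum at most $2\omega$. Thus $|\gamma_s|\le2\bar\omega^2$.

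For $t\ge K+2$, put $\rho_t=\exp\sum_{j=t-K}^t|\Delta h_j|$. This bounds $\sigma_i/\sigma_j$ for all $i,j\in[t-K-1,t]$. Assumption 1 and the arithmetic–geometric mean inequality give
$$\mathbb E[F(h)\rho_t^a]\le C\,\mathbb EF(h) \tag{A.5}$$
for each fixed $a$ and every bounded $a$-log-Lipschitz $F$. The same holds for any block of increments of fixed length.

Next consider the prediction errors in (4.1). Let $q(z)$ be the projection of $\delta+z$ on $\Theta$, minus $\delta$. Direct substitution gives
$$e_j=u_j+u_{j-1}\,\varphi(u_{j-1}/X_{j-2}),\qquad \varphi(z)=-q(z)(1+\delta/z). \tag{A.6}$$
We have $|q(z)|\le\min(|z|,\bar\delta)$, and $q'(z)$ equals one inside $\Theta-\delta$ and zero outside it. Hence
$$|\varphi(z)|\le2\bar\delta,\qquad |z\varphi'(z)|\le2\bar\delta\quad\text{a.e.} \tag{A.7}$$

Put $\zeta_t=\sigma_t^2/s_t^2$ and $\mu_t=\mathbb E_{\delta,\sigma}[Y_t^2/\bar V]$. Note that $\sum_t\mu_t\le1$.

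**Lemma A.5.** *For $0<p<K/2$ and $t\ge K+3$,*
$$\mathbb E_{\delta,\sigma}\big[Y_t^2(\zeta_t^p+\zeta_t^{-p})\big]\le CI_t\rho_t^{2p},\qquad 
\mathbb E_{\delta,\sigma}\big[Y_t^2(\zeta_t^p+\zeta_t^{-p})/\bar V\big]\le C\mu_t\rho_t^{2p}.$$
*Moreover, $\mu_t$ is an 8-log-Lipschitz function of $h$.*

*Proof.* Under $\mathbb P^\lambda$, the variance of $X_j$ given the past is at least the reciprocal of (A.2). Since $e_j-X_j$ depends only on the past, successive conditioning gives
$$\mathbb P^\lambda(s_t\le x\sigma_t)\le\big(C\sqrt{1+\lambda}\,\rho_tx\big)^K.$$
Also, (A.6) and (A.7) give $s_t\le C\sigma_t\rho_t\max_{t-K-1\le j<t}|\varepsilon_j|$, and each $\varepsilon_j$ has variance at most one under $\mathbb P^\lambda$. Because $Y_t$ is centered Gaussian under this law, Hölder's inequality yields
$$\mathbb E^\lambda\big[Y_t^2(\zeta_t^p+\zeta_t^{-p})\big]\le C(1+\lambda)^p\rho_t^{2p}\,\mathbb E^\lambda Y_t^2.$$
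The case $\lambda=0$ is the first bound. For the second, multiply by $\mathbb Ee^{-\lambda\bar V}$ and integrate over $\lambda$. Use $\int_0^\infty(1+\lambda)^pe^{-\lambda\bar V}d\lambda\le C/\bar V$, which holds because $\bar V\ge1$.

For the last claim, let $\Psi$ be the covariance of $(X_1,\dots,X_{n-1})$ and $E=\operatorname{diag}(\sigma_2^{-2},\dots,\sigma_n^{-2})$. Then $\mu_t=\int_0^\infty e^{-\lambda}m(\lambda)\,d\lambda$, where
$$m(\lambda)=\mathbb E[Y_t^2e^{-\lambda V}]=\sigma_t^{-2}\det(1+2\lambda\Psi E)^{-1/2}\big[(\Psi^{-1}+2\lambda E)^{-1}\big]_{t-1,t-1}.$$
Changing $h$ by at most $a$ in supremum norm changes $\Psi$ and $E$ by factors between $e^{-2a}$ and $e^{2a}$ in the positive semidefinite order. The new value of $m(\lambda)$ is therefore at most $e^{4a}m(e^{-4a}\lambda)$. A change of variable shows that the new $\mu_t$ is at most $e^{8a}\mu_t$. ∎

To control the posterior we need an auxiliary estimator. In Lemma A.6 and in A.5, take $K=61$. Let $\widehat\delta$ be the estimator (4.1) using all dates $t\ge K+3$, and let $\widehat V\ge1$ be its denominator. For a triple $(b,\sigma,X)$, put $S_b=\sum_tX_{t-1}(X_t-bX_{t-1})/\sigma_t^2$ and
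$$W=\max\Big\{|\widehat\delta-b|\bar V^{1/2},\ \ |S_b|\bar V^{-1/2},\ \ (\widehat V/\bar V)^{1/2},\ \ (\bar V/\widehat V)^{1/2}\Big\}\ge1.$$

**Lemma A.6.** *For $b\in\Theta$ there is $R=R(b,\sigma)\ge1$ such that $\mathbb P_{b,\sigma}(W\ge w)\le Rw^{-10}$ for all $w\ge1$. Under Assumption 1, $\mathbb E_\Pi[FR]\le C\,\mathbb E_\Pi F$ for every bounded 2-log-Lipschitz $F$.*

*Proof.* Work with root $b$. Let $V_0=\sum_{t\le K+2}Y_t^2$. Define weights $\alpha_0=(1+V_0)/\bar V$ and $\alpha_t=Y_t^2/\bar V$ for $t\ge K+3$, which sum to one. Put $\zeta_0=1/(1+V_0)$ and
$$z=\Big(\sum_t\alpha_t(\zeta_t^{30}+\zeta_t^{-30})\Big)^{1/30}.$$
Lemma A.5 and Gaussian moment bounds for $V_0$ give $\mathbb E_{b,\sigma}z^{30}\le CR_0$, where
$$R_0=\rho_{K+2}^{60}+\sum_{t\ge K+3}\mu_t\rho_t^{60}.$$
Since $\widehat V/\bar V=\sum\alpha_t\zeta_t$, Jensen's inequality gives
$$z^{-1}\le\widehat V/\bar V\le z,\qquad \sum_{t\ge K+3}Y_t^2\zeta_t^2\le z^2\bar V.$$
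Also $\widehat\delta-b=\big(1-b+\sum_{t\ge K+3}Y_t\zeta_t\varepsilon_t\big)/\widehat V$, and $\zeta_t$ is predictable. By Lemma A.2(b), on $\{z\le x\}$ we have $W\le Cx^3$ outside an event of probability $Ce^{-x^2/6}$. This proves the tail bound with $R=CR_0$. For the last claim, apply (A.5) to $F$ and to each $F\mu_t$, and use $\sum\mu_t\le1$. ∎

### A.5 Proof of Theorem 4.1

We first bound the denominator of the posterior.

**Lemma A.7.** *Let $\sigma$ have any law, with corresponding mixture densities $p_b$, and let the true root be $\delta$. Let $\mathcal W$ be a bounded interval containing zero. With probability at least $1-\epsilon$,*
$$\int_{\mathcal W}\frac{p_{\delta+\theta}(X)}{p_\delta(X)}\,d\theta\ge c\,\epsilon\,\xi,\qquad \xi=\min\big\{|\mathcal W|,\ (|S|+\sqrt V)^{-1}\big\}.$$

*Proof.* The left side equals $\mathbb E\big[\int_{\mathcal W}e^{\theta S-\theta^2V/2}d\theta\mid X\big]$, which is at least $e^{-3/2}\,\mathbb E[\xi\mid X]$. Apply Markov's inequality to $\xi/\mathbb E[\xi\mid X]$, which has mean one. ∎

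Given $X$, draw $(b^*,\sigma^*)$ from the joint posterior, independently of the true path $\sigma$. Steps 1 and 2 adapt the testing method of Ghosal, Ghosh and van der Vaart (2000) to a random rate.

**Step 1: concentration of $b^*$.** For $m\ge1$, define the events
$$\mathcal G=\big\{|\widehat\delta-\delta|\widehat V^{1/2}\le m^2\big\},\qquad \mathcal G'=\big\{\bar p(X)\ge cm^{-3}\widehat V^{-1/2}p_\delta(X)\big\}.$$
If $W(\delta,\sigma,X)\le m$, then $\mathcal G$ holds and $|S|+\sqrt V\le2m^2\widehat V^{1/2}$. Lemmas A.6 and A.7 therefore give $\mathbb P_\delta(\mathcal G\cap\mathcal G')\ge1-C/m$. For any set $\mathcal B$ of triples, Fubini's theorem gives
$$\mathbb P_\delta\big(\mathcal G\cap\mathcal G',\ (b^*,\sigma^*,X)\in\mathcal B\big)\le Cm^3\mathcal J(\mathcal B), \tag{A.8}$$
where
$$\mathcal J(\mathcal B)=\int\Pi(d\sigma)\int_\Theta\mathbb E_{b,\sigma}\big[\widehat V^{1/2}\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal B}\big]\,db.$$

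To bound $\mathcal J$, fix $(b,\sigma)$ and $w\ge1$. Put $\theta=b-\delta$, $M=4m^2w$ and $y=|\theta|\bar I(\delta,\sigma)^{1/2}$. On the event $\mathcal E=\mathcal G\cap\{W<2w\}$, the triangle inequality and the definition of $W$ give
$$|\theta|\bar V^{1/2}\le M,\qquad \frac{p_{b,\sigma}}{p_{\delta,\sigma}}=e^{\theta S_b+\theta^2V/2}\le e^{2M^2}. \tag{A.9}$$
Changing measure to $\mathbb P_{\delta,\sigma}$ and using Lemma A.2(a), we obtain
$$\mathbb E_{b,\sigma}[\theta^2\bar V\mathbf 1_{\mathcal E}]\le\psi(y)^2:=\min\big\{M^2,\ e^{2M^2}y^2,\ 2e^{2M^2}M^3/y\big\}.$$
As a function of $h$, $\psi(y)$ is bounded and 2-log-Lipschitz. The first term attains the minimum on an interval of logarithmic length $3M^2+\log2$, so $\int_0^\infty\psi(y)\,dy/y\le CM^3$.

On $\mathcal E$ we have $\widehat V^{1/2}\le2w\bar V^{1/2}$. Cauchy–Schwarz and Lemma A.6 now give
$$\mathcal J(w\le W<2w)\le2w^{-4}\int_{\Theta-\delta}\mathbb E_\Pi\big[\psi(y)R(\delta+\theta,\sigma)\big]\frac{d\theta}{|\theta|}
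\le Cw^{-4}\,\mathbb E_\Pi\int_{\mathbb R}\psi(y)\frac{d\theta}{|\theta|}\le\frac{Cm^6}{w}.$$
Sum over $w=2^im^{10}$, $i\ge0$. By (A.8), $W(b^*,\sigma^*,X)<m^{10}$ with probability at least $1-C/m$. Together with $\mathcal G$, this implies $|b^*-\delta|\widehat V^{1/2}\le2m^{20}$.

For the true path, Lemmas A.2(a) and A.6 give $\widehat V^{1/2}\ge m^{-2}\bar I^{1/2}$ with probability at least $1-C/m$. Hence
$$\mathbb P_\delta\big(|b^*-\delta|\bar I^{1/2}>2m^{22}\big)\le C/m,$$
which is part 1.

**Step 2: the posterior recovers the order of the information.** Let $\mathcal B$ be the set of triples with $W<m^{10}$ and $|\log(\bar V/\bar I(\delta,\sigma))|>x$. Use (A.9) with $w=m^{10}$ to change measure to $\mathbb P_{\delta,\sigma}$. Then integrate over $b$, whose range has length at most $2M\bar V^{-1/2}$. This gives
$$\mathcal J(\mathcal B)\le C_m\int\mathbb P_{\delta,\sigma}\big(|\log(\bar V/\bar I)|>x\big)\,\Pi(d\sigma)\le C_me^{-x/2}.$$
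Choose first $m$ and then $x$ large. By (A.8) and Step 1, $\log(\bar I(\delta,\sigma^*)/\widehat V)$ is tight. So is $\log(\bar I(\delta,\sigma)/\widehat V)$, by Lemmas A.2(a) and A.6. Writing $\ell(\sigma)=\frac12\log\bar I(\delta,\sigma)$, we conclude that
$$\ell(\sigma^*)-\ell(\sigma)=O_p(1),\qquad (b^*-\delta)e^{\ell(\sigma)}=O_p(1). \tag{A.10}$$

**Step 3: localization.** From here on, $\delta=\delta_n\in\Theta_0$ and $\kappa\xrightarrow{p}0$. Then $I\ge\kappa^{-2}\xrightarrow{p}\infty$.

Fix $H\ge1$. Let $\xi_1,\xi_2$ be uniform on $[0,1]$ and independent of each other and of everything else. Define
$$j(\sigma)=\lfloor\xi_1+\ell(\sigma)/H\rfloor,\qquad r=He^{-H(j(\sigma)-\xi_1)},\qquad \mathcal W=[-\xi_2r,\ (1-\xi_2)r].$$
Then $H\le r\bar I^{1/2}\le He^H$. In particular, $\delta+\mathcal W\subset\Theta$ with probability tending to one. Averaging over $\xi_1$ and $\xi_2$ gives
$$\mathbb P\big(j(\sigma^*)\ne j(\sigma)\ \text{or}\ b^*-\delta\notin\mathcal W\big)\le\mathbb E\min\Big\{1,\frac{|\ell(\sigma^*)-\ell(\sigma)|}H\Big\}+\mathbb E\min\Big\{1,\frac{|b^*-\delta|e^{\ell(\sigma)}}H\Big\}.$$
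By (A.10), the right side tends to zero as $H\to\infty$, uniformly in $n$.

Given $\xi_1$ and $j=j(\sigma)$, let $p_b^j$ be the mixture of $p_{b,\sigma}$ under $\Pi$ conditioned on the cell with index $j$. Put
$$U_H=\frac{\int_{-\xi_2r}^0p^j_{\delta+\theta}(X)\,d\theta}{\int_{\mathcal W}p^j_{\delta+\theta}(X)\,d\theta}.$$
When $\delta+\mathcal W\subset\Theta$, this is $U$ computed from the posterior conditioned on the cell and on $b^*-\delta\in\mathcal W$. Conditioning on an event changes a probability by at most the mass of its complement. Therefore
$$\lim_{H\to\infty}\limsup_{n\to\infty}\mathbb E|U-U_H|=0. \tag{A.11}$$

**Step 4: an exact pivot.** Define
$$\widetilde p_\theta(x)=p_\delta^j(e^{-\theta B}x).$$
This is a probability density because $\det e^{\theta B}=1$. Let $\widetilde U$ be $U_H$ with $\widetilde p_\theta$ in place of $p^j_{\delta+\theta}$. We claim that $\widetilde U$ is exactly uniform.

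Condition on $(\xi_1,j)$. Then $X$ has density $p^j_\delta$, and $\vartheta=\xi_2r$ is uniform on $[0,r]$ and independent of $X$. Given $\vartheta$, the vector $\widetilde X=e^{\vartheta B}X$ has density $\widetilde p_\vartheta$. The conditional distribution function of $\vartheta$ given $\widetilde X$, evaluated at $\vartheta$, is uniform. It equals
$$\frac{\int_0^\vartheta\widetilde p_\theta(\widetilde X)\,d\theta}{\int_0^r\widetilde p_\theta(\widetilde X)\,d\theta}.$$
Since $\widetilde p_\theta(\widetilde X)=\widetilde p_{\theta-\vartheta}(X)$, this ratio is $\widetilde U$.

**Step 5: comparison with the autoregression.** Fix a path in the cell, and consider the vector
$$D^{-1}\big(1-(\delta+\theta)L\big)X=(1-\theta A)D^{-1}(1-\delta L)X.$$
Under $p_{\delta+\theta,\sigma}$ it is standard normal. Under the density $p_{\delta,\sigma}(e^{-\theta B}\,\cdot)$ it has the law of $Q\varepsilon$, where $Q=(1-\theta A)e^{\theta A}$.

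The matrix $Q$ is lower triangular with unit diagonal. So the Kullback–Leibler divergence of the second law from the first is $\frac12\|Q-1\|^2$. Moreover,
$$Q-1=-\sum_{k\ge2}\frac{k-1}{k!}(\theta A)^k.$$
By Pinsker's inequality and Lemma A.1(a), for $|\theta|\le r$ the $L^1$ distance between the two densities is at most
$$\theta^2\|A^2\|e^{|\theta|\sqrt I}\le C_H\,\kappa.$$
Because $B$ does not depend on $\sigma$, we may average this bound over the cell. This gives
$$\mathbb E\bigg[\frac{\int_{\mathcal W}|p^j_{\delta+\theta}(X)-\widetilde p_\theta(X)|\,d\theta}{r\,p_\delta^j(X)}\bigg]\le\mathbb E\min\{2,C_H\kappa\}\to0.$$

For fixed $H$ we have $r(|S|+\sqrt V)=O_p(1)$. Lemma A.7, applied given $(\xi_1,\xi_2,j)$, then shows that $\int_{\mathcal W}p^j_{\delta+\theta}(X)\,d\theta\big/(r\,p^j_\delta(X))$ is bounded away from zero in probability. Therefore
$$|U_H-\widetilde U|\le\frac{2\int_{\mathcal W}|p^j_{\delta+\theta}(X)-\widetilde p_\theta(X)|\,d\theta}{\int_{\mathcal W}p^j_{\delta+\theta}(X)\,d\theta}\xrightarrow{p}0.$$
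With (A.11), this shows that $U$ converges in law to the uniform distribution. The limit is continuous, so $\mathcal D_n(\delta_n)\to0$. ∎

### A.6 Proof of Theorem 4.2

If $\nu_n\to\infty$, Theorems 3.2 and 4.1 give $\mathcal D_n(\delta_n)\to0$ for every sequence in $\Theta_0$. This is the uniform statement.

Now suppose $\nu_n$ is bounded. Since $|\mathbb E_\delta U-\frac12|\le\mathcal D_n(\delta)$, it suffices to prove the last assertion of the theorem. The argument applies equally along any subsequence on which $\nu_n$ is bounded. We show that coverage errors must appear wherever the width of the posterior changes quickly with the root, an effect related to the expansions of Welch and Peers (1963).

Under $\mathbb P_\delta$, the draw $b^*$ has density
$$k(\delta,b)=\int\frac{p_\delta(x)p_b(x)}{\bar p(x)}\,dx.$$
This kernel is symmetric, as in Eaton (1992). Also $2\mathbb E_\delta U-1=\mathbb E_\delta\operatorname{sign}(\delta-b^*)$. For bounded nondecreasing $f$, symmetry gives the identity
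$$\begin{aligned}
\mathcal F(f):=\int_\Theta f(\delta)(2\mathbb E_\delta U-1)\,d\delta
&=\frac12\int_\Theta\mathbb E_\delta|f(\delta)-f(b^*)|\,d\delta\\
&=\int_\Theta\mathbb E_\delta\big(f(\delta)-f(b^*)\big)_+\,d\delta.
\end{aligned}\tag{A.12}$$
We apply it to $f_a(\delta)=\min\{1,(n(\delta-1)-a)_+\}$ for $a\ge0$.

**Lower bound at $a=0$.** For $\delta\in[1,1+1/n]$ we have $\mathbb EI\le Cn^2$, because $\nu_n$ is bounded. The divergence of $\mathbb P_\delta$ from $\mathbb P_{\delta+\theta}$ is $\theta^2\mathbb EI/2$. Hence, for a small fixed $\epsilon\in(0,1/2)$, the laws at $\delta$ and $\delta'=\delta+\epsilon/n$ are within total variation $1/2$.

The draw $b^*$ is a randomized function of $X$. So if $\delta$ and $\delta'$ both lie in $[1,1+1/n]$,
$$\mathbb E_\delta|f_0(\delta)-f_0(b^*)|+\mathbb E_{\delta'}|f_0(\delta')-f_0(b^*)|\ge\epsilon/2.$$
Integrating and using (A.12) gives $\mathcal F(f_0)\ge c_1/n$ for some $c_1>0$.

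**Upper bound for large $a$.** For $\delta\ge1$, keep only the terms of $I$ with $s\le n/3$ and $t>2n/3$. Jensen's inequality gives
$$I\ge cn^2\delta^{n/2}e^{2\bar h},$$
where $\bar h$ is the average of $h_s-h_t$ over these terms. It is centered Gaussian with variance at most $4\nu_n^2$. Theorem 4.1(1) and Cauchy–Schwarz now yield
$$\mathbb E_\delta\min\{1,n|b^*-\delta|\}\le\mathbb E_\delta\big(n|b^*-\delta|\big)^{1/88}\le C\delta^{-cn}.$$
By the last expression in (A.12),
$$\mathcal F(f_a)\le C\int_{1+a/n}^{\bar\delta}\delta^{-cn}\,d\delta\le\frac{Ce^{-ca}}n.$$

Fix $a>0$ so large that this is at most $c_1/(2n)$. Then $\mathcal F(f_0)-\mathcal F(f_a)\ge c_1/(2n)$. The function $f_0-f_a$ is nonnegative, has integral $a/n$, and vanishes outside $[1,1+(a+1)/n]$. Some root in this interval therefore satisfies $2\mathbb E_\delta U-1\ge c_1/(2a)$. ∎

### A.7 Proof of Corollary 4.3

If $\delta\le1$, rejection implies $U<\beta$, and at $\delta=1$ the two events coincide. The size claim follows from Theorem 4.2.

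For $\delta_n>1$ we have $I(\delta_n,\sigma)\ge I(1,\sigma)$. Under the stated condition, Theorem 4.1(1) gives $\mathbb P_{\delta_n}(b^*\le1)\to0$, so the power tends to one. Theorem 3.2 shows that the condition holds for $\delta_n=1+c/n$.

Finally, by Pinsker's inequality, the total variation distance between $\mathbb P_{1,\sigma}$ and $\mathbb P_{\delta_n,\sigma}$ is at most $\min\{1,(\delta_n-1)\sqrt{I(1,\sigma)}/2\}$. Averaging over $\sigma$ proves the last claim. ∎

### A.8 Proof of Theorem 4.4

Here $K\ge5$ is arbitrary. Define
$$M_g=I^{-1/2}\sum_{t\in\mathcal T_g}Y_t\zeta_t\varepsilon_t,\qquad V_g=I^{-1}\sum_{t\in\mathcal T_g}Y_t^2\zeta_t,\qquad Q_g=I^{-1}\sum_{t\in\mathcal T_g}Y_t^2\zeta_t^2.$$
Then
$$\sqrt I(\widehat\delta_g-\delta)=\frac{M_g+(1-\delta)I^{-1/2}}{V_g+I^{-1}},\qquad I\xrightarrow{p}\infty. \tag{A.13}$$
The weights $I_t/I$ are 8-log-Lipschitz and sum to one. By (A.5), for every fixed $a$,
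$$\sum_{t\ge K+3}(I_t/I)\rho_t^a=O_p(1). \tag{A.14}$$
Lemma A.5 then shows that $M_g$, $V_g$ and $Q_g$ are tight.

**Step 1: nondegeneracy.** For $t\ge2$ we have $I_{t+1}=(\delta^2I_t+1)e^{-2\Delta h_{t+1}}$ and $I_t\ge e^{-2\Delta h_t}$. Hence
$$|\log(I_{t+1}/I_t)|\le C+2|\Delta h_t|+2|\Delta h_{t+1}|.$$
Every date lies within a fixed distance $d$ of $\mathcal T_g$. With $I^{(g)}=\sum_{t\in\mathcal T_g}I_t$, it follows that
$$\frac I{I^{(g)}}\le C\sum_{t\in\mathcal T_g}\frac{I_t}{I^{(g)}}\exp\Big(4\sum_{\substack{2\le j\le n\\|j-t|\le d}}|\Delta h_j|\Big).$$
The right side has bounded mean by the block version of (A.5). Lemma A.2(a) then shows that $I^{-1}\sum_{\mathcal T_g}Y_t^2$ is bounded away from zero in probability. Also $\sum_{\mathcal T_g}Y_t^2/\zeta_t=O_p(I)$, by Lemma A.5 and (A.14). Two applications of Cauchy–Schwarz show that $V_g$ and $Q_g$ are bounded away from zero in probability.

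**Step 2: mixed normality with truncated weights.** Let $M^\Lambda$ and $Q^\Lambda$ be defined with $\min(\zeta_t,\Lambda)$ in place of $\zeta_t$. Fix $a\in\mathbb R^G$. Given $\sigma$, apply Lemma A.3 with $f_t=a_g\min(\zeta_t,\Lambda)$ on $\mathcal T_g$ and $f_t=0$ elsewhere. Its condition on $\kappa$ holds with probability tending to one. Primes denote quantities computed from $X'$.

For $t\in\mathcal T_g$, the dates $t-K-1,\dots,t-1$ are unperturbed. So (A.6) holds for both processes with the same shocks, and (A.7) gives
$$|s_t'-s_t|\le C\sum_{j=t-K}^{t-1}|u_{j-1}|\min\{1,|X_{j-2}'/X_{j-2}-1|\}.$$
Given $\sigma$, each $X_j/\sqrt{v_j}$ is standard normal, and $\|X_j'-X_j\|_2\le C\kappa\sqrt{v_j}$. The minimum in the display therefore has conditional $L^4$ norm at most $\epsilon(\kappa)$, for a function $\epsilon$ that tends to zero with $\kappa$.

The quantity $\min(\zeta_t,\Lambda)^2$ is a bounded Lipschitz function of $s_t/\sigma_t$. Hölder's inequality and Lemma A.3 give
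$$\mathbb E\big[\,|Q_g^\Lambda(X')-Q_g^\Lambda(X)|\ \big|\ \sigma\big]\le C\kappa+C\epsilon(\kappa)\sum_{t\ge K+3}(I_t/I)\rho_t\xrightarrow{p}0.$$
By the density formula in Lemma A.3, the hypotheses of Lemma A.4 hold. Thus $M^\Lambda\mid Q^\Lambda\sim\mathcal N(0,\operatorname{diag}Q^\Lambda)$ under every limit point.

**Step 3: removing the truncation.** Choose $p$ with $2<p<K/2$. By Lemma A.5, the conditional means of $(M_g-M_g^\Lambda)^2$ and $|Q_g-Q_g^\Lambda|$ given $\sigma$ are at most
$$C\Lambda^{2-p}\sum_{t\ge K+3}(I_t/I)\rho_t^{2p}.$$
By (A.14), we may let $\Lambda\to\infty$. Hence $M\mid Q\sim\mathcal N(0,\operatorname{diag}Q)$ under every limit point of $(M,Q)$, and every $Q_g$ is positive by Step 1.

By (A.13), each $\widehat\delta_g-\delta$ is $O_p(I^{-1/2})$, and the signs of these $G$ differences are asymptotically independent and fair. The number of estimates below $\delta$ therefore converges in law to a Binomial$(G,\frac12)$ variable. This gives the stated coverage and length. ∎
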